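\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\qed}{\hspace*{\fill}$\square$\smallskip}
\newenvironment{proof}{\noindent{\bf Proof:~~}}{\qed}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{On Turning an Allocation into an Exact Equilibrium\\ with Submodular Bidders and Value Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider simultaneous second price auctions with submodular bidders who do not overbid on any bundle. For a constant number of bidders, polynomially many value queries are known to turn any allocation into a pure Nash equilibrium with at least the same welfare. We prove that this reduction does not extend to an arbitrary number of bidders. With $m$ items it requires $2^{m^{\Omega(1)}}$ value queries, even if the algorithm is randomized and may lose a $\frac 1m$ fraction of the welfare. On the other hand, after an inverse polynomial random perturbation of the valuations, a lossless reduction needs only polynomially many queries with high probability.
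\end{abstract}

\section{Introduction}

A set $M$ of $m$ items is sold to $n$ bidders. Bidder $i$ has a monotone valuation $v_i:2^M\rightarrow \mathbb R$ with $v_i(\emptyset)=0$, and the welfare of an allocation $(S_1,\ldots,S_n)$ is $\sum_i v_i(S_i)$. We write $v(j|S)=v(S+j)-v(S)$. All valuations in this paper are \emph{submodular}, meaning that $v(j|S)$ does not increase as $S$ grows. Algorithms learn about them through \emph{value queries}, each of which returns $v_i(S)$ for one bidder and one bundle.

The items are sold in simultaneous second price auctions, and the bids of a bidder on a bundle may never add up to more than his value for it. By an \emph{equilibrium} we always mean an exact pure Nash equilibrium with such bids. Christodoulou, Kov\'acs, and Schapira \cite{CKS08} showed that the greedy algorithm of \cite{LLN01} yields an equilibrium with approximation ratio $2$, and asked whether better equilibria can be found efficiently. Dobzinski and Mor \cite{DM15} proposed to attack this question by running the greedy algorithm in a random order, and proved a ratio of $\frac 74$ for vertex cover valuations. For general submodular valuations the random order was later shown to give a ratio below $2$ \cite{KMZ15}, and then a ratio of $1.963$ \cite{BFFG19}. This is still far from $\frac e{e-1}$, the optimal ratio when incentives are ignored \cite{V08,MSV08}.

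Behind these works lies a more basic question: \emph{is a good equilibrium any harder to find than a good allocation?} The evidence so far suggested that it is not. Dobzinski, Fu, and Kleinberg \cite{DFK15} convert any allocation into an equilibrium with no loss of welfare. Their reduction is polynomial for a constant number of bidders and for budget additive bidders, and pseudo-polynomial in general. Anshelevich and Sekar \cite{AS15} obtain the ratio $\frac e{e-1}$ with a $(1+\epsilon)$-approximate equilibrium. Our main result is that the general reduction does not exist:

\vspace{0.1in}\noindent\textbf{Theorem: } A randomized algorithm that receives an allocation among at most $m$ submodular bidders, and finds with constant probability an equilibrium with a $1-\frac1m$ fraction of its welfare, must make $2^{m^{\Omega(1)}}$ value queries. This holds even if all values are integers with $\poly(m)$ bits.

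\vspace{0.1in}\noindent The requested equilibrium always exists, since an optimal allocation is the outcome of an equilibrium \cite{CKS08}. The theorem also rules out reductions that lose an $\epsilon$ fraction of the welfare and make $\poly(m,n,\frac1\epsilon)$ queries.

We also show that hard instances need near-ties between the values of different bidders for a single item. Without such ties there is a simple lossless reduction for any number of bidders. In particular, after a small random perturbation of any submodular instance, the ratio $\frac e{e-1}+o(1)$ is attained by an exact equilibrium, with polynomially many queries with high probability.

The closest earlier lower bounds concern special kinds of equilibria: locally optimal allocations \cite{BDO18,BDN19}, and equilibria whose bids are dictated by an adversarial XOS oracle \cite{DFK15}. Those bounds hold already for two bidders, where our problem is easy. The new difficulty is that the algorithm chooses the bids. It may pick any item and let its owner bid his full stand-alone value for it, after which this item changes hands at most $n-1$ times. A hard instance therefore cannot rely on any particular item to move often.

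We handle this with two nested constructions. The inner one confronts the algorithm with a choice: either follow an exponentially long hidden path, or hand \emph{some} item to a bidder who values it less. The outer one uses the items handed back in this way, whichever they are, to restart a smaller instance, and thus doubles the number of queries needed. The hidden path is a random ``snake'' as in lower bounds for local search \cite{Ald83,Aar06}. Locks and resets on widely separated scales appear in the work of Skopalik and V\"ocking on congestion games \cite{SV08}.

We do not determine the best worst-case ratio of an efficiently computable equilibrium. Our bound does not exclude a reduction that loses a small \emph{constant} fraction of the welfare, or a direct algorithm with ratio $\frac e{e-1}$. We also leave open the case of demand queries, and the case in which overbidding is forbidden only on the bundle that a bidder wins.

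\section{Preliminaries}

Bidder $i$ submits bids $b_i(j)\geq0$ with $\sum_{j\in S}b_i(j)\leq v_i(S)$ for every $S$. Each item goes to a highest bidder, who pays the second highest bid. An algorithm outputs the bids together with the allocation, so it may break ties as it likes. We denote the optimal welfare by $OPT$ and write $p(T)=\sum_{j\in T}p_j$. The following characterization is standard (see \cite{DFK15,AS15}).

\begin{claim}\label{EQ}
An allocation $(S_1,\ldots,S_n)$ of all items is the outcome of an equilibrium if and only if there are prices $p_j\geq 0$ such that $p(T)\leq v_i(T)$ for all $i$ and $T\subseteq S_i$, and $v_k(j|S_k)\leq p_j$ for all $k$ and $j\notin S_k$.
\end{claim}
\begin{proof}
Given the prices, let each bidder bid them on his own items and bid $0$ elsewhere. Bidder $k$ pays nothing. Winning $S$ instead gives him $v_k(S)-p(S\setminus S_k)$, which is at most $v_k(S_k)$ by submodularity. Conversely, let $p$ be the winning bids of an equilibrium. The first condition is no-overbidding. If the second fails, then $k$ gains by winning $S_k+j$.\footnote{He can also gain without overbidding. If $D$ is an inclusion-minimal most profitable bundle against the highest competing bids $p'$, then $v_k(T)\geq v_k(D)-v_k(D\setminus T)>p'(T)$ for all nonempty $T\subseteq D$. So he may bid slightly above $p'$ on $D$.}
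\end{proof}

\section{The Query Complexity of Reaching an Equilibrium}

\subsection{A Warm Up: Instances without Near-Ties}

We use the stealing procedure of \cite{DFK15}, with prices that are averaged over several orders, as in the Shapley value.

\subsubsection*{$STEAL\left(S_1,\ldots,S_n\right)$}
\begin{enumerate}
\item Order each $S_i$ arbitrarily. For $j\in S_i$, let $p_j$ be the marginal value of $j$ given the items before it, averaged over the $|S_i|$ cyclic shifts of the order.
\item If $v_k(j|S_k)>p_j$ for some $k$ and $j\notin S_k$, transfer $j$ to $k$ and return to step 1. Otherwise stop.
\end{enumerate}

\begin{theorem}\label{GAP}
Suppose that for every item, the positive values of any two bidders for that item differ by at least $\delta>0$. Then $STEAL$ reaches an equilibrium after at most $nm\left(1+OPT/\delta\right)$ transfers, each of which increases the welfare.
\end{theorem}
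\begin{proof}
The prices of each order satisfy $p(T)\leq v_i(T)$ for $T\subseteq S_i$, and so does their average. By claim \ref{EQ} the procedure stops only at an equilibrium.

Suppose that $j$ passes from $i$ to $k$, and let $\mu=v_i(j|S_i-j)$. Item $j$ is first in one of the orders and has marginal value at least $\mu$ in all of them. Hence the welfare increases by
$$v_k(j|S_k)-\mu>p_j-\mu\geq \frac{v_i(j)-\mu}{m}\geq 0.$$
Call the transfer \emph{upward} if $v_k(j)>v_i(j)$. In any other transfer $v_i(j)-\mu\geq v_i(j)-v_k(j)\geq\delta$, so there are at most $m\cdot OPT/\delta$ of those. An item makes at most $n-1$ upward transfers in a row, and the bound follows.
\end{proof}

\begin{corollary}\label{SMOOTH}
Let $0<\epsilon,\eta<1$ and $V=\max_{i,j}v_i(j)>0$. Replace each $v_i(S)$ by $v_i(S)+\xi_i|S|$, where the $\xi_i$ are independent and uniform in $[0,\epsilon V/m]$. With probability at least $1-\eta$, $STEAL$ makes $O\left(\frac{n^3m^4}{\epsilon\eta}\right)$ transfers on the perturbed instance, from every initial allocation.
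\end{corollary}
\begin{proof}
By a union bound over items and pairs of bidders, theorem \ref{GAP} applies with $\delta=\frac{\eta\epsilon V}{n^2m^2}$ except with probability $\eta$. The perturbed optimum is at most $(m+1)V$.
\end{proof}

Starting from the output of Vondr\'ak's algorithm \cite{V08}, we get an equilibrium of the perturbed instance with expected approximation ratio $\frac e{e-1}+o(1)$.

\subsection{The Main Result}

\begin{theorem}\label{MAIN}
There is a constant $c>0$ such that for every large enough $m$ there are an allocation $A$ and a distribution over instances with $m$ items and at most $m$ submodular bidders, with the following properties. All values are integers with $\poly(m)$ bits, and the welfare of $A$ is always at least $(1-2^{-m})OPT$. Every randomized algorithm that makes at most $2^{m^c}$ value queries has probability $o(1)$ of finding an equilibrium with at least a $1-\frac1m$ fraction of the welfare of $A$.
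\end{theorem}

It is convenient to describe the instances by constraints and costs.

\begin{definition}[rules]
A \emph{test} consists of a set of items $Y$, an integer $r\geq0$, and a downward closed family of subsets of $Y$ that contains all subsets of size at most $r$ and none of size at least $r+3$. A bundle $S$ \emph{passes} if $S\cap Y$ is in the family. A \emph{rule} requires a bundle to pass at least one of up to three given tests. The test $|S\cap Y|\leq r$ is a \emph{cap}, and a cap with $r=0$ is a \emph{ban}.
\end{definition}

\begin{definition}[systems]
A \emph{system} consists of items and bidders. Bidder $k$ has a list of rules and a cost function
$$c_k(S)=\sum_{j\in S}a_k(j)+\sum_{\emptyset\neq H\subseteq S}w_k(H).$$
The \emph{unit costs} $a_k(j)$ are integers of any sign, and the \emph{weights} $w_k(H)$ are nonnegative integers. A set of positive weight is a \emph{clause}. The \emph{mass} of the system is one plus the sum of the absolute values of all unit costs and weights. Its \emph{size} is the total number of items, bidders and rules.
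\end{definition}

A bundle is \emph{legal} for a bidder if it obeys his rules. Subsets of legal bundles are legal. An allocation is legal if all its bundles are. An \emph{objection} to a legal allocation consists of a nonempty set $T\subseteq S_i$ and a target $k_j\neq i$ for every $j\in T$, such that each $S_{k_j}+j$ is legal for $k_j$ and
\begin{equation}\label{OBJ}
\sum_{j\in T}c_{k_j}(j|S_{k_j})<c_i(T).
\end{equation}
When $T=\{j\}$ we say that $j$ \emph{can move} to $k_j$.

\begin{claim}\label{VAL}
A system of size at most $z$ and mass $C$ gives, for every $m>132z^5$, a submodular instance with $m$ items, of which those outside the system are worthless. The values are integers with $O(m+\log C)$ bits, and depend on the families in the tests only through which tests the bundle passes. Every legal allocation $A$ has welfare at least $(1-2^{-m})OPT$. The allocation of any equilibrium with a $1-\frac1m$ fraction of the welfare of $A$ is legal and has no objection.
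\end{claim}

We prove this claim later. Our system has a large parameter $L$ and hides two objects. The first is a sequence of \emph{keys} $W_1,\ldots,W_K$, where $K=3\cdot2^L-2$. Each key is a subset of size $\lambda=8L$ of $\{1,\ldots,2\lambda\}$.

The second is a \emph{walk} of $U=2^L$ steps. Let $G=8L+9$ and $3G=2\rho+1$. There are $G$ triples of \emph{runners}, and each runner is on side $0$ or side $1$. In a fixed initial position, the odd numbered triples have two runners on side $0$ and the even numbered triples have one. Step $u\geq1$ takes the triple whose number is congruent to $u$ modulo $G$. One of its two runners that share a side \emph{hops} to the other side. Let $Y_u^h$ be the set of runners on side $h$ after $u$ steps. Since $G$ is odd the hops alternate in direction, so $|Y_u^h|\in\{\rho,\rho+1\}$. The walk is a \emph{snake} if $Y^0_u$ and $Y^0_{u'}$ differ in at least two runners whenever $|u-u'|\geq2$.

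A \emph{guess} is a subset of $\{1,\ldots,2\lambda\}$ or a set of runners. It \emph{hits key $t$} if it equals $W_t$. It \emph{hits time $u$} if it has at least $\rho$ runners and is contained in $Y_u^0$ or in $Y_u^1$.

\begin{claim}\label{SYS}
For all keys and every walk there is a system of size $z=\poly(L)$ and mass $2^{\poly(L)}$, with a legal allocation $A$, such that:
\begin{enumerate}
\item Only the families in the tests depend on the keys and the walk. In particular, $A$ does not.
\item Each bundle of each bidder defines at most $z$ guesses, independently of the keys and the walk. If they hit no key after $t$ and no time after $u$, then the outcomes of the bidder's tests on the bundle are determined by the first $t+1$ keys and the first $u$ steps.
\item If the walk is a snake, then in every legal allocation with no objection a guess of some bundle hits key $K$ or time $U$.
\end{enumerate}
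\end{claim}

Most of the paper is devoted to this claim. We first derive theorem \ref{MAIN} from claims \ref{VAL} and \ref{SYS}.

\vspace{0.1in}
\begin{proof}
Choose $L=m^{\Omega(1)}$ with $132z^5<m$. Draw the keys and the hops uniformly and independently. Any $G$ consecutive steps involve different triples. Hence, given the first $u-G$ steps, $Y_u^0$ takes each value with probability at most $2^{-G}$. For the same reason $Y^0_u$ and $Y^0_{u'}$ differ in exactly $|u-u'|$ runners when $|u-u'|\leq G$. So the walk is a snake except with probability $(U+1)^2(3G+1)2^{-G}=o(1)$.

Fix the coins of an algorithm that makes at most $2^{L/2}$ queries, and let it finish by querying the $n$ bundles of its output. Call the $i$'th query \emph{lucky} if one of its guesses hits a key $t>i$ or a time $u\geq iG$. If the walk is a snake and the algorithm succeeds, then by claims \ref{VAL} and \ref{SYS} one of the last $n$ queries hits key $K$ or time $U$. For large $L$ that query is lucky.

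If none of the first $i-1$ queries is lucky, then the $i$'th query is a fixed function of the first $i$ keys and the first $(i-1)G$ steps. Condition on these keys and steps only. A guess hits a given later key with probability at most $2^{-\lambda}$. A set of at least $\rho$ runners lies in at most $3G$ sets of size at most $\rho+1$, so it hits a given time $u\geq iG$ with probability at most $6G\cdot2^{-G}$. Therefore the $i$'th query is the first lucky one with probability at most
$$z\left(K2^{-\lambda}+(U+1)\cdot6G\cdot2^{-G}\right)\leq \poly(L)\cdot2^{-7L}.$$
Summing over $i\leq2^{L/2}+n$ gives $o(1)$.
\end{proof}

\subsubsection*{Proof of claim \ref{VAL}}

Let $\gamma(1)=1$, $\gamma(2)=2$, and $\gamma(x)=4(x-2)$ for $x\geq3$. For a test with parameters $Y$ and $r$, let $\phi(S)=0$ if $S$ passes and $\phi(S)=\gamma(|S\cap Y|-r)$ otherwise. This function is monotone and at most $4z$. To see that it is supermodular, take distinct $i,j\in Y\setminus S$ and let $x=|S\cap Y|-r$. We need
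$$\phi(S+i)+\phi(S+j)\leq\phi(S)+\phi(S+i+j).$$
This is clear if $S+i$ and $S+j$ both pass, and it is an equality if $x\geq3$. In the remaining case $0\leq x\leq2$ and $S+i+j$ fails, and we use $\gamma(x+2)\geq2\gamma(x+1)$.

A product of nonnegative monotone supermodular functions has the same three properties, because $(fg)(j|S)=f(S+j)g(j|S)+g(S)f(j|S)$. Multiply the functions $\phi$ within each rule, and let $\Phi_k$ be the sum of these products over the rules of bidder $k$. Then $\Phi_k$ is supermodular, takes integer values in $[0,64z^4]$, and vanishes exactly on the legal bundles. Set $\Gamma=2^{m+2}C$ and $V=65z^4\Gamma$. Ignoring the worthless items, define
$$v_k(S)=V|S|-\Gamma\,\Phi_k(S)-c_k(S).$$
This valuation is submodular. It is monotone because $V>64z^4\Gamma+C$.

Let $z'\leq z$ be the number of items in the system. A legal allocation has welfare between $Vz'-C$ and $Vz'+C$, and an illegal one has welfare at most $Vz'+C-\Gamma$. Thus $A$ has welfare at least $(1-2^{-m})OPT$. An illegal allocation falls short of $A$ by at least $\Gamma/2$, which is at least a $\frac1{132z^5}>\frac1m$ fraction of the welfare of $A$. Finally, \eqref{OBJ} says that $\sum_{j\in T}v_{k_j}(j|S_{k_j})>v_i(T)$, which cannot hold in an equilibrium by claim \ref{EQ}.\qed

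\subsection{The Construction}

We prove claim \ref{SYS} in four steps. An \emph{engine} forces one of its items, chosen by the algorithm, to leave for a more costly bidder. A \emph{program} lets us change caps over time within one fixed system. A \emph{pump} combines the two, and forces almost all items of a given set to a costly bidder. A \emph{machine} uses pumps to run a smaller machine twice.

We will often allocate only some of the items of a system, which we call \emph{present}. All engines use the same walk.

\subsubsection*{Engines}

An engine has a scale $\theta\geq1$ and four bidders: two \emph{hubs} numbered $0$ and $1$, a \emph{top}, and a \emph{referee}. Its items are the runners, a \emph{tower} of $4L$ \emph{gears} for each runner, and a \emph{signal} $\sigma_y$ for each gear $y$. Let $R=12GL$ be the number of gears. The gears of one tower are named $(r,a,e)$, where $r\in\{1,\ldots,L\}$ is the \emph{level} and $a,e\in\{0,1\}$. Runners have level $L+1$.

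\paragraph{The schedule.} Fix a runner and its tower. We identify a word $w=w_1\ldots w_r\in\{0,1\}^r$ with the number it represents in binary, and put $w_0=0$. At every integer time, two consecutive words of each length $r$ are \emph{installed}. An installed word $w$ of length $r$ \emph{schedules} the gear $(r,w_r,h\oplus w_{r-1})$ at hub $h$, for $h=0,1$. Thus every gear is scheduled at exactly one hub. Up to time $0$, the installed words of each length are $0$ and $1$.

Suppose that the runner makes its $x$'th hop in step $u$. For each $r$ such that $w=(x+1)/2^{L-r}$ is an integer and $w\geq 2$, the word $w-2$ of length $r$ is replaced by $w$ at time $u+8r$. This flips the second last bit, so two gears of level $r$ \emph{swap} hubs in the schedule. Note that $x+1<2^L$. The swaps in one tower are at least $8$ steps away from each other and from the hops of its runner.

After $x$ hops and their swaps, the larger installed word of length $r$ is $\max\{1,\lfloor (x+1)/2^{L-r}\rfloor\}$. In particular, the words of length $L$ are then $x$ and $x+1$. When $w$ replaces $w-2$ at level $r$, level $r-1$ has already been updated and contains $\lfloor w/2\rfloor$. If $r<L$, level $r+1$ has not been updated and contains $2w-2$ and $2w-1$, both of which extend $w-1$. Hence every prefix of an installed word is installed, and no longer installed word extends $w$ at the time of its installation.

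For a word $w$ of length $r$ let
$$H_h(w)=\{(q,w_q,h\oplus w_{q-1}):1\leq q\leq r\}.$$
All gears of $H_h(w)$ are scheduled at hub $h$ if and only if $w$ is installed. Indeed, a gear scheduled at $h$ determines the last two bits of an installed word, and an installed word is determined by its length and last bit, so this follows by induction on $r$.

\paragraph{Costs.} Let $\Lambda=2^{L+3}$. At both hubs, an item of level $r$ has unit cost $-2^{L+1}\Lambda^r\theta$, and a signal has unit cost $-1$. The top and the referee have no costs. For every tower and every word $w$ of length $r$, hub $h$ has the clause $H_h(w)$ with weight $(2^L-w)\Lambda^r\theta$. For every runner $j$ and every word $x$ of length $L$, let $h$ be the side of $j$ after $x$ hops, which depends only on the parity of $x$. Hub $h$ has the clause $H_h(x)+j$, formed in the tower of $j$, with weight $(2^L-x)\Lambda^{L+1}\theta$. The costs do not depend on the walk.

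\paragraph{Rules.} Only the hubs have rules. For $I\subseteq\{0,\ldots,U\}$, say that hub $h$ \emph{fits $I$} if its set of runners has fewer than $\rho$ elements or is contained in $Y_u^h$ for some $u\in I$. This is a test with $r=\rho-1$. The rules of hub $h$ are:
\begin{itemize}
\item[(E1)] It fits $\{0,\ldots,U\}$.
\item[(E2)] If it holds a gear $y$, it fits $\{u: y\text{ is scheduled at $h$ at time $u$ or $u+1$}\}$.
\item[(E3)] If it holds $\sigma_y$, it does not hold $y$, and it fits $\{u: y\text{ is scheduled at $h$ throughout }[u-3,u+3]\}$.
\end{itemize}
The \emph{initial bundle} of hub $h$ consists of $Y_0^h$ and the gears scheduled there at time $0$. It is legal and does not depend on the walk.

An engine has \emph{expired} if the set of its runners at some hub $h$ is $Y_U^h$. In this and all later systems, an allocation is \emph{stable} if it is legal, has no objection, and contains no expired engine. All our systems are defined for every walk, but in analyzing their stable allocations we assume that the walk is a snake.

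\begin{claim}\label{ENGINE}
Let the walk be a snake. Consider a legal allocation in which all runners are at the hubs, and each signal is at a hub or at the referee. The gears may be anywhere, or not present.
\begin{enumerate}
\item If $\sigma_y$ is at a hub, then $y$ is at neither hub.
\item If the allocation is stable, then some signal is at a hub.
\end{enumerate}
\end{claim}
\begin{proof}
By (E1) each hub has at most $\rho+1$ runners, so one of them has exactly $\rho+1$. Applying (E1) to that hub, there is a time $u$ such that the hubs hold $Y_u^0$ and $Y_u^1$. A hub fits $I$ if $u\in I$. Since the walk is a snake, it fits $I$ only if $I$ meets $[u-1,u+1]$. By (E2), a gear at hub $h$ is therefore scheduled at $h$ at some time in $[u-1,u+2]$. By (E3), if $\sigma_y$ is at hub $h$ then $y$ is not there, and $y$ is scheduled at $h$ throughout $[u-2,u+2]$. This proves the first part.

For the second part, suppose that $u<U$ and that all signals are at the referee. We find an objection. If a gear $y$ has no swap in $[u-2,u+3]$ and is not at its scheduled hub, then $\sigma_y$ can move to that hub. So assume that all such gears are in place.

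It suffices to find a clause $T$ contained in the bundle of a hub, whose item $y$ of highest level $r$ has two properties. First, $y$ may legally be added to the other hub. Second, the clauses that it completes there weigh at least $\Lambda^r\theta$ less than $T$ does. Then we let the other hub be the target of $y$, and the top be the target of the remaining items of $T$. These items lose at most
$$\sum_{q<r}2^{L+1}\Lambda^q\theta<\Lambda^r\theta$$
in unit costs, so \eqref{OBJ} holds.

\emph{Case 1: some gear $y$ is at a hub $h$ at which it is scheduled at neither time $u+1$ nor time $u+2$.} Then $y$ leaves $h$ in a swap at time $u$ or $u+1$, in which some $w$ replaces $w-2$. All other levels of its tower are in place, so hub $h$ holds $T=H_h(w-2)$. By (E2), $y$ may be added to hub $1-h$. A clause has at most one gear of each level, so the gears of any clause completed by $y$ are scheduled at $1-h$ after the swap. They therefore form $H_{1-h}(w')$ for an installed word $w'$ that starts with $w$, which forces $w'=w$. If $w$ has length $L$, the runner of the tower has made $w-1$ hops, so it is not at the hub that has its clause for $w$. Thus $y$ completes only $H_{1-h}(w)$, which is lighter than $T$ by $2\Lambda^r\theta$.

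\emph{Case 2: there is no such gear.} Let $y$ be the runner that hops in step $u+1$, say from hub $h$ and after $x$ earlier hops. Adding $y$ to hub $1-h$ gives it the runners $Y^{1-h}_{u+1}$. This is legal, since (E2) holds by the assumption of this case and the hub has no signals. The whole tower of $y$ is in place, with $x$ and $x+1$ installed at level $L$. So hub $h$ holds $T=H_h(x)+y$. At the other hub $y$ completes only $H_{1-h}(x+1)+y$, which is lighter by $\Lambda^{L+1}\theta$.
\end{proof}

\subsubsection*{Programs}

Consider a system with bidders $1,\ldots,n$, where $n\geq2$, and a fixed list of pairs, each consisting of a bidder and a set of items. A \emph{program} is a complete $B$-ary tree of depth $\tau\geq2$, in which every node assigns a cap to every pair in the list. We allow $B=1$. An allocation is legal or stable \emph{under} some caps if it is so when these caps are added to the rules. Each inner node $v$ is one of three commands.
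\begin{itemize}
\item \emph{Raise.} All children have the same caps, none lower than at $v$. This command is always \emph{justified}.
\item \emph{Lower.} All children have the same caps, none higher than at $v$. This is justified if, whenever each bidder is given either his old caps or his new caps, every allocation that is stable under the given caps obeys all the new caps.
\item \emph{Branch.} The children differ from $v$ only in having lower caps for bidder $1$. This is justified if every allocation that is stable under the caps of $v$ obeys the caps of some child.
\end{itemize}

\begin{claim}\label{PROG}
Given a program, we can add to the system $n\tau B$ new items called \emph{tokens}, each with a \emph{home} bidder, and polynomially many new rules. The tokens have unit costs $0$ or $-1$ and belong to no clause. The new rules depend only on the program, and hold for every bundle without tokens. There is also an \emph{end cap} on one bidder, which is not one of the rules, such that when all tokens are present:
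\begin{enumerate}
\item An allocation that is legal under the caps of the root is legal in the new system, once the tokens are placed at their homes.
\item A legal allocation that obeys the end cap obeys the caps of some leaf.
\item If all commands are justified for the set of items present, then every stable allocation obeys the end cap.
\end{enumerate}
\end{claim}
\begin{proof}
Let $b(i)$ be the bidder congruent to $i$ modulo $n$. For $i=1,\ldots,n\tau$, \emph{bag} $i$ consists of $B$ tokens labeled $1,\ldots,B$. They have unit cost $0$ at their home $b(i+1)$, unit cost $-1$ at $b(i)$, and are banned elsewhere. A token of bag $i$ that is at $b(i)$ has been \emph{received}. The \emph{loose} caps of an inner node are the caps of its children if it is a raise, and its own caps otherwise. We add the following requirements.
\begin{itemize}
\item[(P1)] Bidder $b(i)$ holds at most one token of bag $i$. If $i>1$ and he holds one, he does not hold all of bag $i-1$. If moreover $b(i)\neq1$, he does not hold the token of bag $i-1$ with the same label.
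\item[(P2)] Let $0\leq s\leq\tau$. Suppose that bidder $k$ holds tokens of the $s$ bags $k,n+k,\ldots,(s-1)n+k$, whose labels spell the path from the root to $v$. Let $i=sn+k$. He must obey his caps at $v$ if $s=\tau$, or if $i>1$ and he holds all of bag $i-1$. He must obey his loose caps at $v$ if $s=\tau-1$, or if $s<\tau-1$ and he holds all of bag $i+n-1$.
\end{itemize}
Each part of (P1) is a disjunction of at most two caps. For each part of (P2), each $s$, each pair $(k,Y)$ in the list and each value $r$, we use one rule. It says that the tokens do not spell a node at which the relevant cap is $r$, or the relevant bag is incomplete, or $|S\cap Y|\leq r$. Alternatives that do not apply are omitted. The first alternative is a test on the union of the $s$ bags: it accepts all sets of size less than $s$, and by (P1) it may reject all sets of size more than $s$. Since $\tau\geq2$, a bundle without tokens obeys all these rules.

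In a legal allocation, (P1) implies that for some $t$, one token has been received from each of the bags $1,\ldots,t$ and none from later bags. The labels agree within each lap through the bidders $1,\ldots,n$, so all bidders spell prefixes of one path. Let $v_k$ be the node spelled by all the tokens that $k$ has received.

If $t<n\tau$ and $k=b(t+1)$, then (P2) amounts exactly to his loose caps at $v_k$, since the bags that guard his other requirements are incomplete. For every other bidder $k$ it amounts exactly to his caps at $v_k$. Indeed, the only further requirement that can be active is the loose caps of the parent of $v_k$, and these are weaker.

The first part is the case $t=0$. The end cap says that the home of bag $n\tau$ holds at most $B-1$ of its tokens. This means that $t=n\tau$, which gives the second part.

For the third part, suppose that a stable allocation has $t<n\tau$, and let $k=b(t+1)$ and $v=v_k$. The bidders before $k$ have the caps of one child of $v$, and the bidders after $k$ have the caps of $v$. We claim that $k$ obeys his caps at that child, or at some child if $k=1$. This is immediate if $v$ is a raise, or if $v$ is a branch and $k\neq1$. Otherwise $k$ has the caps of $v$. The allocation of the original items is stable under the current caps of the bidders, since an objection to it would be an objection in the new system. So our claim holds because $v$ is justified. It follows that the token of bag $t+1$ with the label of this child can move to $k$, a contradiction.
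\end{proof}

In the programs below, to \emph{admit} items at a bidder is to raise their bans there. To \emph{send} items to a bidder is to admit them there and then, in a second command, to ban them elsewhere. Sending is justified if each of these items that is elsewhere can move to that bidder.

\subsubsection*{Pumps}

Let $Q=1+LR^2$.

\begin{claim}\label{PUMP}
There is a system of size $\poly(L)$ and mass $2^{\poly(L)}$, with an end cap, whose items are $Q$ \emph{members} and a \emph{kit} of other items, each of which has a home. Three of its bidders are the \emph{top}, the \emph{entry} and the \emph{store}. They have no clauses, and their unit costs for members are $0$, $-1$, and less than $-1$, respectively. Every set of members is legal for the store. If the kit and an arbitrary subset of the members are present, then:
\begin{enumerate}
\item It is legal to place the members at the entry and the kit items at their homes.
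\item In a legal allocation that obeys the end cap, at most $R^2$ members are at the store, and all other members are at the top.
\item Every stable allocation obeys the end cap.
\end{enumerate}
\end{claim}
\begin{proof}
Fix $Q+1$ maps from the members to the $R$ gears, such that every set of at least $R^2$ members is mapped onto all gears by one of the maps. Such maps exist: a random map fails on a given set with probability at most $Re^{-R}\leq\frac12$, and there are at most $2^Q$ sets.

Let $\theta_s=\Lambda^{(L+2)(s-1)}$. For each \emph{round} $s=1,\ldots,Q-R^2$ and each map $f$, build an engine of scale $\theta_s$ with its own hubs, runners and signals. All engines share the top and the referee, who is bidder $1$. In the engine of $f$, a member $j$ acts as the gear $f(j)$. It has the unit costs and the rules of that gear, and each clause appears once for every way of replacing its gears by such members. The home of all runners and signals is the referee. Members have unit cost $-1$ at the entry and $-\theta_{Q+1}$ at the store.

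We now write a program with $B=R$. At the root, members are admitted only at the entry and the top, and other items only at home. Members are never banned at the top, even when we send them elsewhere. Initially all $Q$ members, present or not, are \emph{live}. In round $s$, choose a map that takes the live members onto the gears, and select one live member for each gear. These choices depend only on the current node. In the engine of this round and this map:
\begin{enumerate}
\item[(a)] For $r=1,\ldots,L$ in turn, send the selected members of level $r$ to their initial hubs. Then do the same with the runners.
\item[(b)] Admit the selected members, the runners and the signals at both hubs.
\item[(c)] Branch over the gears $y$. In branch $y$, ban $\sigma_y$ at the referee.
\item[(d)] Ban the member selected for $y$ at both hubs. It is no longer live.
\end{enumerate}
After the last round, send the $R^2$ live members to the store.

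To justify (a), consider an item of level $r$ that is being sent, and is still at the entry, the referee, or a hub of an earlier round. Its unit cost there is at least $-\theta_s$. Adding it to its new hub gives a subset of the initial bundle, which is legal. That hub has no item of a higher level, so the item completes at most one clause. Its marginal cost is at most $(-2^{L+1}+2^L)\Lambda^r\theta_s<-\theta_s$, so it can move. Commands (c) and (d) are justified by the second and the first part of claim \ref{ENGINE}, respectively. The last command is justified because the store is cheaper than every other bidder.

At a leaf, members that are not live are admitted only at the top, and live members only at the top and the store. Apply claim \ref{PROG}, and let the kit consist of all runners, signals and tokens.
\end{proof}

\subsubsection*{Machines}

We cannot control which members a pump leaves in its store, so the items of a machine come in \emph{classes} of $Q$ copies. Each class has a home and a \emph{multiplicity}. A \emph{load} is any set of items that has, from each class, exactly as many copies as its multiplicity.

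We introduce new items one by one, and afterwards turn each of them into a class of multiplicity $1$, as follows. The copies inherit the unit costs, and each clause appears for every choice of copies. A set passes a test with parameter $r$ if it has at most $r$ relevant items, or if it has no two copies of the same new relevant item and the corresponding set of original items passes. This is again a test. When one copy of each new item is present, nothing has changed.

\paragraph{The keys.} All machines share two bidders, the \emph{reader} and the \emph{supplier}. The machine $\mathcal M_d$ has \emph{markers} $1_e,2_e$ and \emph{blocks} $A_e,B_e$ of each \emph{depth} $e=1,\ldots,d$, and a block $B_0$ of depth $0$. A marker is one item, and a block consists of $2\lambda$ items numbered $1,\ldots,2\lambda$. A \emph{slot} is a set of markers together with a block. Let $\Sigma_0$ consist of the slot $(\emptyset,B_0)$, and let $\Sigma_{d+1}$ be the sequence
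$$1_{d+1}\Sigma_d,\quad(\emptyset,A_{d+1}),\quad2_{d+1}\Sigma_d,\quad(\emptyset,B_{d+1}),$$
where $x\Sigma_d$ is $\Sigma_d$ with the marker $x$ added to every slot. The sequence $\Sigma_d$ has $3\cdot2^d-2$ slots, and $\mathcal M_d$ has a key $W_t$ for the $t$'th of them. A bundle \emph{points to} a slot if it contains its markers. It \emph{fills} the slot if it also has $\lambda$ items of its block. The \emph{key requirement} of the reader is:
\begin{itemize}
\item[(K1)] He holds at most one copy of each block item, at most one marker of each depth, and at most $\lambda$ items of each block.
\item[(K2)] If he fills slot $t$, his items in its block form $W_t$.
\item[(K3)] If he points to slot $t$, and either $t=1$ or he fills slot $t-1$, his items in the block of slot $t$ belong to $W_t$.
\end{itemize}
This requirement is downward closed. We write it in terms of rules at the end, and until then we treat it as part of legality. It is the only part of a machine that depends on the keys.

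\begin{claim}\label{MACH}
For $d=0,\ldots,L$ there is a system $\mathcal M_d$ of size $\poly(L)$ and mass $2^{\poly(L)}$, with multiplicities at most $1+dR^2$ and with an end cap, such that for all keys and every load:
\begin{enumerate}
\item It is legal to place every item at its home.
\item In a legal allocation that obeys the end cap, the reader fills the last slot.
\item Every stable allocation obeys the end cap.
\end{enumerate}
\end{claim}
\begin{proof}
The machine $\mathcal M_0$ consists of the reader, the supplier and $B_0$. The items have unit cost $0$ at their home, the supplier, and $-1$ at the reader. The end cap allows the supplier $\lambda$ items. The reader accepts exactly the subsets of $W_1$, so all three properties hold.

Given $\mathcal M=\mathcal M_d$, we construct $\mathcal M_{d+1}$. Call the classes of $\mathcal M$ \emph{old}, let $N$ be their number, and let $C$ be the mass of $\mathcal M$. Keep the bidders, costs and rules of $\mathcal M$, but replace its key requirement by that of $\Sigma_{d+1}$. Increase the multiplicity of every old class by $R^2$.

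\paragraph{New bidders and items.} Let $a$ be the number of items in a kit, and let $P=aL$. Add a \emph{first top}, a \emph{first store}, and $P$ \emph{sites}, each a copy of the set of bidders of a pump. Add $\lceil N/P\rceil$ kits, and the markers and blocks of depth $d+1$. Assign the old classes to distinct pairs of a site and a kit. For every such pair, give the site the rules and costs of a pump with that kit. The members of this pump are the copies of the assigned class. If no class is assigned, no member is present.

Multiply the costs of these pumps by $4C$, and then add $2C$ to every unit cost of a member. Give the old items unit cost $2C$ at the first top and $-C$ at the first store. The marginal costs of an old item now satisfy
\begin{equation}\label{ORDER}
\underbrace{2C}_{\text{its tops}}\;>\;\text{bidders of }\mathcal M\;>\;\underbrace{-C}_{\text{first store}}\;>\;\underbrace{-2C}_{\text{its entry}}\;>\;\text{store of its site}.
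\end{equation}
Let $F$ be three times the mass so far. Subtract $iF$ from all unit costs of kit items at site $i$, and give these items unit cost $-(P+1)F$ at the first store. Scaling, and shifting the unit costs of an item equally at all bidders of a site, preserve \eqref{OBJ}. So the three numbered parts of claim \ref{PUMP} still hold for each pump.

The home of the old classes and the kits is now the first top. The marker $1_{d+1}$ has its home at the reader and unit cost $-1$ at the supplier. The marker $2_{d+1}$ and the two new blocks have their home at the supplier and unit cost $-1$ at the reader. All costs not mentioned are $0$.

\paragraph{The program.} The program has $B=1$. At the root, every item is admitted only at home. The \emph{current} top and store of every old class are initially the first top and the first store.
\begin{enumerate}
\item[(a)] Admit each old class at its home in $\mathcal M$, and admit up to $R^2$ of its copies at its current store. Then ban it at its current top.
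\item[(b)] Admit the old classes at all bidders of $\mathcal M$. Then impose the end cap of $\mathcal M$.
\item[(c)] Admit $A_{d+1}$ at the reader. Then allow the supplier only $\lambda$ items of $A_{d+1}$.
\item[(d)] Send each old class to the entry of its site, and remove the end cap of $\mathcal M$. Send $1_{d+1}$ to the supplier, and then send $2_{d+1}$ to the reader.
\item[(e)] For $i=1,\ldots,P$ do the following. Send the kits to their homes in site $i$. Admit the kits and the classes of site $i$ at all bidders of that site. Impose the end caps of its pumps. Then ban each of its classes everywhere except at its top and its store, with a cap of $R^2$ at the store. After the last site, send the kits to the first store.
\item[(f)] Let the current top and store of each old class be those of its site. Repeat (a), (b) and (c), with $B_{d+1}$ in place of $A_{d+1}$.
\end{enumerate}

We check that all commands are justified when a load is present. Two observations apply to both executions of (a)--(c). First, in a stable allocation the current store holds exactly $R^2$ copies of each old class, since otherwise another copy could move there by \eqref{ORDER}. So the other old items form a load of $\mathcal M$.

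Second, consider the key requirement during (a) and (b). In the first execution the reader holds $1_{d+1}$ and no item of the new blocks. In the second he holds $2_{d+1}$ and no item of $B_{d+1}$, and the cap on the supplier forces him to fill $(\emptyset,A_{d+1})$. In both cases the requirement on his old items is exactly that of $\mathcal M$, with the keys of the corresponding copy of $\Sigma_d$. During (c) the requirement of $\mathcal M$ continues to hold.

In (a), an old item at the top can move to its home in $\mathcal M$. This is legal by the first property of $\mathcal M$, and cheaper by \eqref{ORDER}.

In (b), the end cap concerns one bidder, and there is nothing to prove if he already has it. Otherwise every objection in $\mathcal M$ is an objection in the whole system. So the load is stable in $\mathcal M$, and it obeys the end cap by the third property.

In (c), the second property shows that the reader fills the slot preceding that of the new block. By (K3) he holds only items of its key in that block. Any other item of this key can move to him, since the next slot either does not exist or needs the absent marker $2_{d+1}$. Hence he holds the whole key, and the supplier holds $\lambda$ items of the block.

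In (d), old items can move to their entries by \eqref{ORDER} and the first part of claim \ref{PUMP}. The reader then has no old items, so the two markers can move in turn.

In (e), a kit item can move to its home in the next site. This is legal by the first part of claim \ref{PUMP}, and cheaper by the choice of $F$. In the same way it can move from the last site to the first store. The end caps of a site all concern one bidder, and they are justified by the third part of claim \ref{PUMP}. The bans and caps that follow them are justified by its second part.

Apply claim \ref{PROG}, and turn the new items into classes. The result is $\mathcal M_{d+1}$, and its three properties follow from the three parts of that claim. For the second, note that the caps of the leaf leave the reader at least $\lambda$ items of $B_{d+1}$.

\paragraph{Size.} Each step of the induction adds $\poly(L)$ bidders, and the program has depth $O(P)$. Neither bound depends on $N$, so only $\poly(L)$ tokens are added. The kits add at most $a\lceil N/P\rceil\leq N/L+a$ classes. Thus the number of classes grows from $N$ to at most $(1+\frac1L)N+\poly(L)$, and it is still $\poly(L)$ after $L$ steps. Each step therefore adds $\poly(L)$ rules and multiplies the mass by at most $2^{\poly(L)}$.
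\end{proof}

\subsubsection*{Proof of claim \ref{SYS}}

Restrict $\mathcal M_L$ to a fixed load, and let $A$ place every item at its home. It remains to write the key requirement as rules that do not reveal the keys. Requirement (K1) is a list of caps. We describe the other tests without copies, and extend them to copies as before.

A slot whose block has depth $e$ has one marker of each depth greater than $e$. For (K2) we use one test per block. Its set $Y$ consists of the block and the markers of greater depth. Let $r+1$ be the largest size of $S\cap Y$ allowed by (K1). The test accepts smaller sets and rejects larger ones. It rejects a set of size $r+1$ if this set fills a slot $t$ of the block with something other than $W_t$.

For (K3) with $t>1$ we use one rule for each ordered pair of blocks $X,X'$ and each $j\in X'$. The rule says that $j$ is absent or that the following test is passed. Its set $Y$ consists of $X$ and the markers whose depth exceeds the smaller of the depths of $X$ and $X'$. Define $r$ and treat sets of size other than $r+1$ as above. A set of size $r+1$ is rejected if it fills a slot $t-1$ with block $X$ and points to a slot $t$ with block $X'$, unless its items in $X$ form $W_{t-1}$ and $j\in W_t$. For $t=1$ and $j\in B_0$ we use the analogous rule, with a test on the markers alone. It rejects the markers of the first slot unless $j\in W_1$. Together these $\poly(L)$ rules are equivalent to the key requirement.

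The first part of the claim holds by construction. For the second part, a bundle of the reader defines one guess per block, namely the numbers of the items that it has in that block. A bundle of a hub defines one guess per engine located at that hub, namely its set of runners. No other bidder has a test that depends on the keys or the walk.

The tests of the reader use a key $W_t$ with $t>1$ in only two ways. They compare it with a guess, and they check whether $j\in W_t$ after a guess has hit key $t-1$. The tests of a hub ask whether a guess of size at least $\rho$ lies in $Y_u^h$ for some $u$ in a set $I$. Whether $u\in I$ depends on the schedule up to time $u+3$, and hence only on the first $u$ steps. This proves the second part.

Finally, let the walk be a snake, and consider a legal allocation with no objection. If some engine has expired, then a guess of one of its hubs hits time $U$. Otherwise the allocation is stable, so by claim \ref{MACH} the reader fills the last slot. By (K2), one of his guesses hits key $K$.\qed

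\end{document}
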